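# Kernel regression on vector and function spaces without doubling: a necessary and sufficient condition for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing central limit theorems for the Nadaraya–Watson estimator on products of metric spaces require either a kernel bounded away from zero on its support or a doubling condition on the regressor distribution. The first excludes the Epanechnikov kernel and the second excludes Brownian motion. For product kernels that vanish to at most finite order, we replace both by one condition that is necessary and sufficient. It also yields a Berry–Esseen bound for the studentized estimator. The condition holds at every support point of every Gaussian or log-concave distribution, with a sharp dimension-free bound on the variance. For an arbitrary distribution it holds outside a small proportion of bandwidths. The limit theorem extends to strongly mixing data.

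## 1 Introduction

Consider estimating, at a point $x$, the regression function in

$$Y=m(X)+u,\qquad E(u|X)=0. \tag{1}$$

Each component of $X=(X^1,\dots,X^q)$ lies in its own metric or semi-metric space, and $D^j=\|x^j-X^j\|_j$ denotes its distance from $x^j$. This covers vector, functional and mixed regressors. For a bandwidth vector $h=(h^1,\dots,h^q)$, the small cube and its probability are

$$C(x,h)=\{X: D^j\le h^j,\ j=1,\dots,q\},\qquad F(h)=P_X(C(x,h)).$$

The expected number of observations in the cube is $N=nF(h)$. We ask when $N\to\infty$ is enough for the Nadaraya–Watson (NW) estimator to be asymptotically normal at rate $\sqrt N$.

Earlier answers depend on whether the kernel is positive on the boundary of its support (type I) or vanishes there (type II). Items A and B describe them, and C–F give the contributions of this paper.

**A** For $q=1$, asymptotic normality is due to Masry (2005) and Ferraty et al. (2007); see also Ferraty and Vieu (2006) and Hong and Linton (2020). Rapidly decaying probabilities have been treated through $\Gamma$-variation, to obtain risk bounds, by Gaïffas (2005) on the line and Mas (2012) in Hilbert space.

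**B** Kankanala, Schafgans and Zinde-Walsh (2023, Theorem 1) obtain asymptotic normality for any $q$ if the kernel is of type I or if the doubling condition

$$F(h)\le C_F\,F(\varepsilon h) \tag{2}$$

holds for some $\varepsilon\in(0,1)$. Schafgans and Zinde-Walsh (2026, Theorem 1), the most general result we know, allow mixing data and non-product kernels under the same two alternatives. They state that exponentially decaying small ball probabilities require a type I kernel.

**C** Write $K_h$ for the kernel weight of an observation. Theorem 1 shows that the limit theorem holds for all shrinking bandwidths with $N\to\infty$ if and only if $F(h)EK_h^2/(EK_h)^2$ stays bounded. The same condition is equivalent to the rate $\sqrt N$, and it implies a Berry–Esseen bound.

**D** Theorem 2 verifies the condition under a convexity property of $F$ that is weaker than (2) and, for $q=1$, necessary. Every Gaussian regressor in a separable Banach space has this property, so exponential decay does not force a type I kernel. By Theorem 3, the Epanechnikov kernel then has at most $\binom{2q}{q}$ times the asymptotic variance of the uniform kernel. The constant is sharp.

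**E** Theorem 4 makes no assumption on the regressor distribution. It bounds the proportion of bandwidths at which the ratio in C is large.

**F** Theorem 5 treats mixing data and weakens the usual condition on joint small cube probabilities.

The proofs in B use (2) to obtain $EK_h\ge cF(h)$. That bound is not needed, because the estimator is unchanged when all weights are rescaled. We instead compare moments of the weights with one another.

The main step is a self-improvement lemma modelled on Gehring (1973). Versions for non-doubling measures, such as that of Luque et al. (2017), concern a fixed weight and a non-atomic measure. Here the measure is arbitrary and the weight changes with the bandwidth. The sharp constant in D comes from the comparison with the exponential distribution familiar from Berwald (1947) and Barlow and Proschan (1975). The proof of E uses ratios of iterated integrals of $F$, a device from extreme value theory (de Haan, 1971).

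Section 2 gives the set-up, Section 3 the theorems, and Section 4 concludes. Appendix A states the moment inequalities, Appendix B proves them, and Appendix C contains the remaining proofs.

## 2 The set-up

Throughout, $x$ is a support point: $F(h)>0$ for all $h>0$. Inequalities between vectors are componentwise, $\circ$ is the componentwise product, $\iota=(1,\dots,1)$ and $\bar h=\max_j h^j$. The letters $M$ and $c$ denote positive constants that may change between occurrences. Two functions are *comparable* if their ratio is bounded above and away from zero.

### 2.1 The kernel

**Assumption 1.** *(a) $K_h=K_h(X)=\prod_{j=1}^q k(D^j/h^j)$, where $k$ is continuous and non-increasing on $[0,1]$, positive on $[0,1)$, and zero on $(1,\infty)$.*

*(b) For some $a\ge0$ and $c_k\in(0,1]$,*
$$k(1-\lambda t)\ge c_k\lambda^a k(1-t),\qquad \lambda\in(0,1],\ t\in[0,1].$$

Type I kernels satisfy (b) with $a=0$. It also holds if $k$ has *exact order* $a$, meaning that $k(1-t)$ is comparable to $t^a$. If $k^{1/a}$ is concave on $[0,1]$, one can take $c_k=1$. This covers the triangular and Epanechnikov kernels ($a=1$) and the quartic kernel ($a=2$).

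### 2.2 The local constant (NW) estimator

The estimator, its centering and its standard error are

$$\widehat m(x)=\frac{\sum_i K_h(X_i)Y_i}{\sum_i K_h(X_i)},\qquad m_h=\frac{E(K_hY)}{EK_h},\qquad \widehat s^{\,2}=\frac{\sum_iK_h(X_i)^2(Y_i-\widehat m(x))^2}{(\sum_iK_h(X_i))^2}.$$

Ratios with zero denominator are set to zero. For $r\ge1$ define

$$\kappa_r(h)=\frac{F(h)^{r-1}EK_h^r}{(EK_h)^r},\qquad \kappa(h)=\kappa_2(h). \tag{3}$$

This is the $r$th moment of the weight, conditional on the cube and scaled to have mean one. Hence $\kappa_r\ge1$, and $\kappa_r$ is non-decreasing in $r$. We study

$$Z_n=\sqrt{\frac{N}{\mu_2(x)\kappa(h)}}\,\big(\widehat m(x)-m_h\big),\qquad \widehat Z_n=\frac{\widehat m(x)-m_h}{\widehat s},$$

where $\mu_2(x)=E(u^2|X=x)$. The scaling of $Z_n$ is that of Schafgans and Zinde-Walsh (2026). The 2023 paper scales by the variance of the uncentered numerator, which is equivalent when $m(x)=0$.

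### 2.3 Assumptions

**Assumption 2.** *(a) The $(X_i,Y_i)$ are i.i.d. and satisfy (1).*

*(b) The functions $m$ and $\mu_2$ are continuous at $x$, and $\mu_2(x)>0$. For some $\zeta>0$, $E(|u|^{2+\zeta}|X)$ is bounded on a cube around $x$.*

A bandwidth sequence is *admissible* if $\bar h\to0$ and $N\to\infty$. Such sequences always exist. We write $\omega(h)=\sup_{z\in C(x,h)}|m(z)-m(x)|$.

### 2.4 The conditioning probability measures

**Definition 1.** *For $\gamma>0$, $P_X$ belongs to $\mathcal Q(\gamma)$ at $x$ if, for some $c>0$ and all sufficiently small $h$,*

$$F\big((1-\lambda)h+\lambda g\big)\ge c\min\{F(h),\lambda^{-\gamma}F(g)\},\qquad 0<g\le h,\ \lambda\in(0,1]. \tag{4}$$

Inequality (4) persists, with another constant, if $F$ is replaced by a comparable function.

**Lemma 1.** *(a) If (2) holds for all small $h$, then $P_X\in\mathcal Q(\gamma)$ for every $\gamma$.*

*(b) The same is true if $F$ is comparable near zero to a log-concave function.*

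*(c) For $q=1$, $P_X\in\mathcal Q(\gamma)$ if and only if $F^{-1/\gamma}$ is comparable near zero to a convex function.*

**Examples of distributions in every $\mathcal Q(\gamma)$**

1. Let $X$ have a log-concave law on a product of separable Banach spaces, and let the $\|\cdot\|_j$ be continuous seminorms. Since
$$(1-\lambda)C(x,h)+\lambda C(x,g)\subset C(x,(1-\lambda)h+\lambda g),$$
$F$ is log-concave at every support point. All Gaussian laws are log-concave (Borell, 1974), whatever the dependence between components.

2. Let $P_X$ have a density with respect to such a law that is bounded above and away from zero near $x$. By the Girsanov and Itô formulas, this includes $dX_t=b(X_t)dt+dW_t$, $X_0=0$, in the supremum norm on $[0,1]$, for bounded $b\in C^1$.

3. Let $q=1$ and let $F(h)$ be comparable to $h^{\tau}\exp(-M/h^{\beta})$ with $\tau\ge0$ and $\beta>0$. This is the standard family for which (2) fails.

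## 3 Asymptotic normality of the kernel estimator

### 3.1 NW estimator in product space

**Theorem 1.** *Under Assumptions 1 and 2 the following are equivalent.*

*(i) $\limsup_{\bar h\to0}\kappa(h)<\infty$.*

*(ii) $Z_n\to_d N(0,1)$ for every admissible bandwidth sequence.*

*(iii) $\sqrt N(\widehat m(x)-m_h)=O_p(1)$ for every admissible bandwidth sequence.*

*(iv) $\limsup_{\bar h\to0}\kappa_r(h)<\infty$ for some $r>2$.*

*Suppose they hold, and take $r$ as in (iv) with $r\le\min\{3,2+\zeta\}$. Then, for all $n$ and all sufficiently small $h$,*

$$\sup_z\big|P(\widehat Z_n\le z)-\Phi(z)\big|\le M N^{-(r-2)/2}. \tag{5}$$

*Along admissible sequences, the normal limits of $Z_n$ and $\widehat Z_n$ persist when $m_h$ is replaced by $E\widehat m(x)$. They persist with $m(x)$ in place of $m_h$ if $N\omega(h)^2\to0$.*

**Theorem 2.** *Let Assumption 1 hold.*

*(a) If $P_X\in\mathcal Q(\gamma)$, then $\limsup_{\bar h\to0}\kappa_r(h)<\infty$ whenever $raq<\gamma$. In particular, (i) holds if $\gamma>2aq$.*

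*(b) If $q=1$ and $k$ has exact order $a>0$, then (i) holds if and only if $P_X\in\mathcal Q(\gamma)$ for some $\gamma>2a$.*

**Remarks.**

1. For the Epanechnikov kernel and $q=1$, statement (ii) holds exactly when $F^{-\theta}$ is comparable near zero to a convex function for some $\theta\in(0,1/2)$.

2. Under (2), and in Examples 1–3, every $\kappa_r$ is bounded. If $\zeta\ge1$, the bound (5) is then $MN^{-1/2}$.

3. Condition (i) can fail. Take $q=1$ and $F(h)=\exp(-\lceil1/h\rceil^2)$ for $h\le1$. If $k(1)=0$, the Cauchy–Schwarz inequality gives
$$\kappa(h)\ge F(h)/F(h-), \tag{6}$$
so $\kappa(1/j)\ge e^{2j+1}$. Comparison with Example 3 shows that the asymptotic order of $\log F$ does not decide the matter.

4. The normal limit follows from boundedness of $\kappa_r$ along the chosen bandwidth sequence alone, for any bounded non-negative weight supported in the cube (Proposition C.1). Both alternatives in B give $EK_h\ge cF(h)$ and hence this boundedness. The earlier i.i.d. results are therefore included, even for kernels outside Assumption 1.

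### 3.2 Gaussian and log-concave regressors

**Theorem 3.** *(a) Let $F$ be log-concave and let Assumption 1 hold with $c_k=1$. Then, for every $h>0$ and $r\ge1$,*

$$\kappa_r(h)\le\frac{\Gamma(raq+1)}{\Gamma(aq+1)^r}. \tag{7}$$

*If $k(1-t)/t^a$ has a finite positive limit as $t\to0$, the constant cannot be lowered, even for Gaussian regressors and $\bar h\to0$.*

*(b) Under Assumptions 1(a) and 2, statement (ii) holds at every support point of every Gaussian regressor as in Example 1 if and only if $k$ satisfies Assumption 1(b).*

For the Epanechnikov kernel, (7) gives $1\le\kappa(h)\le\binom{2q}{q}$, while $\kappa=1$ for the uniform kernel. With one functional regressor, the Epanechnikov kernel thus at most doubles the asymptotic variance at a given bandwidth. No small ball asymptotics are needed for this bound.

### 3.3 Arbitrary distributions

Failures like the one in Remark 3 occur only at a small proportion of bandwidths.

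**Theorem 4.** *Let Assumption 1 hold and let $r\ge2$. There are $\epsilon>0$ and $M$, depending only on $(r,k,q)$, such that for every $P_X$, every support point $x$, every $h>0$ and every $\Lambda>0$,*

$$\operatorname{Leb}\{t\in(0,1]^q:\kappa_r(t\circ h)>\Lambda\}\le M\Lambda^{-\epsilon}. \tag{8}$$

*Suppose also that Assumption 2 holds and $h$ is admissible. Let $U$ be uniform on $[1,2]^q$ and independent of the data. At the bandwidth $U\circ h$, both $Z_n$ and $\widehat Z_n$ converge in distribution to $N(0,1)$, and*
$$\sqrt{nF(U\circ h)}\,\big(\widehat m(x)-m_{U\circ h}\big)=O_p(1).$$

The rate here is that of the cube actually used. Without doubling it can be much faster than $\sqrt{nF(h)}$. Any undersmoothing condition must likewise be checked at $U\circ h$.

### 3.4 Dependent data

**Theorem 5.** *Let Assumptions 1(a) and 2(b) hold, and let $(X_i,Y_i)$ be strictly stationary and satisfy (1). Let $h$ be admissible, with $F(h)\to0$ and $\kappa_r(h)$ bounded for some $r\in(2,2+\zeta]$. Suppose that for some $\eta\in(0,1]$,*

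$$\sup_{l\ge1}P\big(X_0\in C(x,h),\,X_l\in C(x,h)\big)\le MF(h)^{1+\eta}, \tag{9}$$

*and that the strong mixing coefficients satisfy*
$$\alpha(l)\le Ml^{-\theta},\qquad \theta>\Big(1+\frac1\eta\Big)\frac r{r-2}.$$
*Then $Z_n$ and $\widehat Z_n$ converge in distribution to $N(0,1)$.*

With $\eta=1$ and $r=2+\zeta$, these are the mixing and joint probability conditions of Schafgans and Zinde-Walsh (2026). Theorem 2(a) supplies the bound on $\kappa_r$ under doubling and also in Examples 1–3.

Values $\eta<1$ suit Gaussian time series. If continuous linear functionals of $X_0$ and $X_l$ have correlation at most $\varrho<1$ for all $l\ge1$, the hypercontractive inequality of Nelson (1973) gives (9) with $1+\eta=2/(1+\varrho)$.

## 4 Conclusions

For product kernels of finite order, asymptotic normality at all admissible bandwidths is decided by the single ratio $\kappa(h)$. Type I kernels, doubling and log-concavity are three ways of bounding it. The last makes the usual kernels available for Gaussian functional data. For $q>1$ the criterion (i) remains exact, but we have shown only that the more explicit condition (4) is sufficient.

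## A The general technical results

Fix $h$. Let $\mu$ be the law of $T=(1-D^j/h^j)_{j\le q}\in[0,1]^q$ conditional on $X\in C(x,h)$. Under $\mu$, $K_h=\prod_jk(1-T_j)$ and $\kappa_r(h)=E_\mu K_h^r/(E_\mu K_h)^r$. Put

$$S(t)=\mu(T\ge t)=F((\iota-t)\circ h)/F(h),\qquad t\in[0,1]^q.$$

Assumption 1 is in force in all three lemmas.

**Lemma A.1.** *For every $\Lambda$ there are $r>2$ and $M$, depending only on $(\Lambda,k,q)$, with the following property. If $\kappa(g)\le\Lambda$ for all $g$ with $h/2\le g\le h$, then $\kappa_r(h)\le M$.*

**Lemma A.2.** *Let $r\ge1$. In the hypotheses below, $t$ ranges over $[0,1]^q$ and $\lambda$ over $(0,1]$.*

*(a) If $S(\lambda t)\ge c\min\{1,\lambda^{-\gamma}S(t)\}$ and $raq<\gamma$, then $\kappa_r(h)\le(c\,c_k^q)^{-r}(1-raq/\gamma)^{-1}$.*

*(b) If $S(\lambda t)\ge S(t)^\lambda$ and $c_k=1$, then (7) holds.*

**Lemma A.3.** *For $r\ge2$ there are $\epsilon>0$ and $M$, depending only on $(r,k,q)$, such that $\int_{(0,1]^q}\kappa_r(t\circ h)^\epsilon\,dt\le M$.*

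## B Proofs of general technical results

We use the covering theorem of Morse (1947) in the following form. Let $\Delta\subset R^d$ be compact and convex with $0$ in its interior. Attach to each point $z$ of a bounded set a copy $z+\rho(z)\Delta$, where $\rho$ is positive and bounded. Then countably many of these copies cover the set, with overlap bounded by a constant depending only on $\Delta$.

### Proof of Lemma A.1

If $k(1)>0$, then $K_h/E_\mu K_h\le(k(0)/k(1))^q$ and the claim is immediate. Assume $k(1)=0$.

*Step 1: a family of weights.* Put $\phi(t)=\int_0^1k(1-ts)\,ds$ for $t\in[0,1]$, and $\phi(t)=0$ for $t<0$. The function $\phi$ is continuous, and it is strictly increasing on $[0,1]$. With $C_k=2^a/c_k$, Assumption 1(b) gives

$$\phi(t)\le C_k\phi(t/2),\qquad \frac{k(1-t)}{2C_k}\le\phi(t)\le k(1-t),\qquad t\in[0,1].$$

For $t\in[0,1/2]^q$ let $G_t=\prod_j\phi(T_j-t_j)$, and write $G=G_0$. At the bandwidth $g=(\iota-t)\circ h$ we have $1-D^j/g^j=(T_j-t_j)/(1-t_j)$. Hence $K_g$ lies between two constant multiples of $G_t$, and the hypothesis gives

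$$\mu(T\ge t)\int G_t^2\le\Lambda_1\Big(\int G_t\Big)^2,\qquad t\in[0,1/2]^q. \tag{B.1}$$

Integrals are with respect to $\mu$. All constants depend only on $(\Lambda,k,q)$.

Set $w_0=\int G>0$, $R_0=1+\log C_k$ and $\beta=e^{qR_0}$. Steps 2 and 3 prove

$$\int_{G>\beta w}G^2\le M_1w^{1/2}\int_{G>w/2}G^{3/2},\qquad w>w_0. \tag{B.2}$$

*Step 2: a stopping rule.* Fix $w>w_0$. On $\{G>0\}$ use the coordinates $y_j=\log\phi(T_j)$. Let $\langle y\rangle$ be their average, so that $G=e^{q\langle y\rangle}$. Put $\ell=R_0+q^{-1}\log w$, and let
$$\pi y=y-(\langle y\rangle-\ell)\iota$$
be the projection onto the hyperplane $\langle z\rangle=\ell$. If $G>\beta w$, then $\langle y\rangle>\ell$. In that case $\pi y\le y$, and $\pi y$ belongs to the compact set
$$H=\{z:\langle z\rangle=\ell,\ z_j\le\log\phi(1)\text{ for all }j\}.$$

For $z\in H$ and $R\ge R_0$, define $t=t(z,R)$ by $\phi(t_j)=e^{z_j-R}$. Since $e^{z_j-R}\le\phi(1)/C_k\le\phi(1/2)$, we have $t\in(0,1/2]^q$. Let $R_z$ be the smallest $R\ge R_0$ at which

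$$\int G_t^2\le\Lambda_1w\int G_t. \tag{B.3}$$

Both sides are continuous in $t$, and by (B.1) the inequality is strict at $t=0$. Also $t(z,R)\to0$ uniformly in $z$ as $R\to\infty$. So $R_z$ exists and is bounded on $H$.

Let $O_z=\{y>z-R_z\iota\}=\{T>t(z,R_z)\}$. We claim that

$$w\,\mu(O_z)\le\int_{O_z}G. \tag{B.4}$$

If $R_z=R_0$, then $G>w$ on $O_z$. Otherwise (B.3) fails for $R_0\le R<R_z$, and (B.1) gives
$$w\,\mu(T>t)\le\int G_t\le\int_{T>t}G.$$
The sets $\{T>t(z,R)\}$ increase to $O_z$ as $R\uparrow R_z$, which proves (B.4). It follows that $\int_{O_z}G\le2\int_{O_z\cap\{G>w/2\}}G$.

Define the simplices
$$\Delta=\{v:\langle v\rangle=0,\ v\ge-\iota\},\qquad \Delta_z=z+(R_z-R_0+1)\Delta.$$
Suppose $G>\beta w$ and $\pi y\in\Delta_z$. Then $y\ge z-(R_z-\log C_k)\iota$. With $t=t(z,R_z)$, this gives $\phi(T_j)\ge C_k\phi(t_j)\ge\phi(2t_j)$. Thus $T\ge2t$, and so $G\le C_k^qG_t$. By (B.3) and (B.4),

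$$\int_{\{G>\beta w,\ \pi y\in\Delta_z\}}G^2\le2C_k^{2q}\Lambda_1w\int_{O_z\cap\{G>w/2\}}G. \tag{B.5}$$

*Step 3: covering.* If $q=1$, then $H$ has at most one point and (B.5) implies (B.2). Let $q\ge2$. Morse's theorem, applied in the hyperplane, gives simplices $\Delta_{z_i}$ that cover $H$ with bounded overlap. We now bound the overlap of the sets $O_{z_i}$.

Fix $y$ and put $s=(\langle y\rangle-\ell)_+$. If $y\in O_z$, then $\pi y=z+(R_z+s)v$ for some $v\in\Delta$. By convexity, $\Delta_z$ contains the translate $z+(R_z-R_0)v+\Delta$. This translate lies within distance $(s+R_0+1)\operatorname{diam}\Delta$ of $\pi y$. Comparing $(q-1)$-dimensional volumes and using the bounded overlap of the $\Delta_{z_i}$, we get
$$\#\{i:y\in O_{z_i}\}\le M(1+s)^{q-1}.$$
Since $s=q^{-1}\log_+(G/(\beta w))$, the right side is at most $M(G/w)^{1/2}$ on $\{G>w/2\}$. Summing (B.5) over $i$ proves (B.2).

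*Step 4: integration.* Let $0<\delta\le1/2$. Multiply (B.2) by $\delta w^{\delta-1}$ and integrate over $w>w_0$. Tonelli's theorem gives

$$\int G^2\big((G/\beta)^\delta-w_0^\delta\big)_+\le M_1\delta\,\frac{2^{\delta+1/2}}{\delta+1/2}\int G^{2+\delta}\le4M_1\delta\int G^{2+\delta}.$$

All integrals are finite because $G$ is bounded. Therefore
$$(\beta^{-\delta}-4M_1\delta)\int G^{2+\delta}\le w_0^\delta\int G^2\le\Lambda_1w_0^{2+\delta}.$$
Choose $\delta$ so small that the first factor is at least $1/2$. Since $G\le K_h\le(2C_k)^qG$, the lemma follows with $r=2+\delta$. ∎

### Proof of Lemma A.2

For $v\in(0,\infty)^q$ let $S^*(v)=\mu(k(1-T_j)\ge v_j\text{ for all }j)$. For $u\in(0,1]$ let $L_u=\{S^*\ge u\}$, and let $\psi(u)$ be its volume. Each $L_u$ is a bounded down-set: with any point it contains all smaller positive points. By Tonelli's theorem,

$$E_\mu K_h^r=\int_0^1\int_{L_u}\prod_jrv_j^{r-1}\,dv\,du .$$

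For a down-set $L$, the inner integral is at most $\operatorname{Leb}(L)^r$. This standard inequality follows by induction on $q$. Indeed, the volume $b(s)$ of the section at $v_q=s$ is non-increasing in $s$, so
$$\int rs^{r-1}b(s)^r\,ds\le\int r\Big(\int_0^sb\Big)^{r-1}b(s)\,ds=\operatorname{Leb}(L)^r.$$
Consequently

$$\kappa_r(h)\le\int_0^1\psi^r\Big/\Big(\int_0^1\psi\Big)^r. \tag{B.6}$$

For $v\in L_u$, let $t_j$ be the smallest $t\in[0,1]$ with $k(1-t)\ge v_j$. Then $S(t)=S^*(v)\ge u$, and Assumption 1(b) gives

$$S^*(c_k\lambda^av)\ge S(\lambda t). \tag{B.7}$$

(a) Take $\lambda=u^{1/\gamma}$ in (B.7). Then $c_ku^{a/\gamma}L_u\subset L_c$, so $\psi(u)\le c_k^{-q}u^{-aq/\gamma}\psi(c)$. Also $\int_0^1\psi\ge c\,\psi(c)$. Substituting both bounds in (B.6) gives the claim.

(b) The function $f(s)=\psi(e^{-s})$ is non-decreasing. By (B.7), $f(\lambda s)\ge\lambda^{aq}f(s)$, so $f(s)/s^{aq}$ is non-increasing.

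Let $\mathcal E$ be standard exponential, and let $f_0$ be the multiple of $s^{aq}$ with $Ef_0(\mathcal E)=Ef(\mathcal E)$. For some $s_0>0$ we have $f_0\le f$ on $(0,s_0)$ and $f_0\ge f$ on $(s_0,\infty)$. Evaluating at $\mathcal E$ and using convexity of the $r$th power,
$$E(f_0^r-f^r)\ge rE\big[f^{r-1}(f_0-f)\big]\ge rf(s_0)^{r-1}E(f_0-f)=0.$$
The right side of (B.6) equals $Ef^r/(Ef)^r$. It is therefore at most $E\mathcal E^{raq}/(E\mathcal E^{aq})^r$, which is the constant in (7). ∎

### Proof of Lemma A.3

We let the bandwidth $g$ vary over the box $(0,h]$ and now form $\mu$ and $T$ at $g$.

*Step 1: an identity.* For a vector $p$ of non-negative integers put
$$I_p(g)=E\Big[\prod_j(g^j-D^j)^{p_j};\ D<g\Big]>0.$$
Let $e_j$ be the $j$th unit vector. For $p_j\ge1$ put $\rho_{p,j}=I_{p-e_j}I_{p+e_j}/I_p^2$.

As a function of $g^j>0$, the ratio $A=I_{p+e_j}/I_p$ is locally Lipschitz and satisfies $0<A\le g^j$. Almost everywhere,
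$$\partial A/\partial g^j=(p_j+1)-p_j\rho_{p,j}.$$
Integrating in $g^j$ and then in the other coordinates shows that the average of $\rho_{p,j}$ over $(0,h]$ is at most $(p_j+1)/p_j\le2$.

*Step 2: combining coordinates.* Fix an integer $b\ge1$ with $2b\ge ra$. For almost every $g$ we have $\mu(T>0)=1$. For such $g$, the function $f(p)=\log E_\mu\prod_jT_j^{p_j}$ is finite and convex on $[0,2b]^q$, with $f(0)=0$. Define
$$\log\Pi=\sum_{v\in\{0,2b\}^q}\big(f(v)-f(b\iota)\big).$$

Move from the centre $b\iota$ to the vertices one coordinate at a time. This writes $\log\Pi$ as a sum, with repetitions, of $q2^{q-1}$ terms $f(p-be_j)+f(p+be_j)-2f(p)$, where $p\in\{0,b,2b\}^q$ and $p_j=b$. Each such term equals
$$\sum_{|i|<b}(b-|i|)\log\rho_{p+ie_j,j}.$$
Thus $\Pi$ is a product of $J=q2^{q-1}b^2$ factors of the form $\rho_{p,j}$. By the arithmetic–geometric mean inequality and Step 1, the average of $\Pi^{1/J}$ over $(0,h]$ is at most $2$.

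*Step 3: from $\Pi$ to $\kappa_r$.* Define $\sigma_j\in(0,1]$ by $\log\sigma_j=\partial_jf(b\iota)$, and let $U_j=T_j/\sigma_j$. The convex function $\tilde f(p)=\log E_\mu\prod_jU_j^{p_j}$ is minimized at $b\iota$. Its excesses over this minimum at the vertices sum to $\log\Pi$, and $\tilde f(0)=0$. Hence $|\tilde f|\le\log\Pi$ on $[0,2b]^q$.

Let $W_-=\prod_j\min(1,U_j^a)$ and $W_+=\prod_j\max(1,U_j^a)$. Assumption 1(b) gives
$$c_k^qW_-\le \frac{K_g}{\prod_jk(1-\sigma_j)}\le c_k^{-q}W_+ .$$
We have $E_\mu W_+\le E_\mu W_+^r\le\sum_ve^{\tilde f(v)}\le2^q\Pi$. By the Cauchy–Schwarz inequality,
$$\Pi^{-2}\le\Big(E_\mu\prod_jU_j^{a/2}\Big)^2\le E_\mu W_-\,E_\mu W_+,$$
so $E_\mu W_-\ge2^{-q}\Pi^{-3}$. Therefore $\kappa_r(g)\le M\Pi^{1+3r}$, and we may take $\epsilon=1/((1+3r)J)$. ∎

## C Proofs of lemmas and theorems

### Proof of Lemma 1

(a) Iterating (2) gives $F(h/2)\ge cF(h)$. If $\lambda\le1/2$, the left side of (4) is at least $F(h/2)$. If $\lambda>1/2$, it is at least $F(g)\ge2^{-\gamma}\lambda^{-\gamma}F(g)$.

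(b) We may take $F$ log-concave. With $v=F(g)/F(h)$, the left side of (4) is at least $F(h)v^\lambda$, and
$$v^\lambda=\lambda^{\gamma\lambda}(\lambda^{-\gamma}v)^\lambda\ge e^{-\gamma/e}\min\{1,\lambda^{-\gamma}v\}.$$

(c) With $\Psi=F^{-1/\gamma}$, inequality (4) reads
$$\Psi((1-\lambda)h+\lambda g)\le M\max\{\Psi(h),\lambda\Psi(g)\}.$$
Since $\Psi(g)\ge\Psi(h)$, the maximum is within a factor $2$ of $(1-\lambda)\Psi(h)+\lambda\Psi(g)$. On an interval, the infimum of these two-point combinations over all representations of a point is the greatest convex minorant of $\Psi$. The equivalence follows. ∎

### A normal approximation

Let $V_i=K_h(X_i)F(h)/EK_h$ and $\xi_i=V_i(Y_i-m_h)$. When $\sum V_i>0$, we have $\widehat m(x)-m_h=\sum\xi_i/\sum V_i$. Under Assumption 2(b), for $2<r\le2+\zeta$ and $\bar h\to0$,

$$\begin{gathered}EV_i=F(h),\qquad EV_i^r=F(h)\kappa_r(h),\qquad E\xi_i=0,\\ E\xi_i^2=F(h)\kappa(h)\big(\mu_2(x)+o(1)\big),\qquad E|\xi_i|^r\le MF(h)\kappa_r(h).\end{gathered} \tag{C.1}$$

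Put $\widehat\xi_i=V_i(Y_i-\widehat m(x))$ and $\rho=\|V\|/\sum V_i$, where $\|\cdot\|$ is the Euclidean norm on $R^n$. Then $\widehat s=\|\widehat\xi\|/\sum V_i$, and the triangle inequality gives

$$\big|\,\|\widehat\xi\|-\|\xi\|\,\big|\le\rho\,\Big|\sum\xi_i\Big|. \tag{C.2}$$

**Proposition C.1.** *Let Assumption 2 hold and let $2<r\le\min\{3,2+\zeta\}$. Let $K_h$ be any bounded non-negative weight that vanishes off $C(x,h)$ and has $EK_h>0$.*

*(a) For all $n$ and all small $h$, $\sup_z|P(\widehat Z_n\le z)-\Phi(z)|\le M\kappa_r(h)N^{1-r/2}$.*

*(b) If $\kappa_r(h)$ is bounded along an admissible sequence, then*
$$Z_n\to_dN(0,1),\qquad \frac{N\widehat s^{\,2}}{\mu_2(x)\kappa(h)}\to_p1,\qquad E\widehat m(x)-m_h=o(N^{-1/2}).$$

*Proof.* (a) Let $\delta_n=\kappa_rN^{1-r/2}$. We may assume $\delta_n\le1$, so $N\ge1$. Let $Z_n^0=\sum\xi_i/\|\xi\|$.

For i.i.d. centered summands and $2<r\le3$, the Kolmogorov distance of this self-normalized sum from $\Phi$ is at most an absolute constant times $n^{1-r/2}E|\xi_1|^r/(E\xi_1^2)^{r/2}$ (Bentkus and Götze, 1996; Shao, 2005). By (C.1), this is at most $M\delta_n$.

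Chebyshev's inequality gives $P(\sum V_i<N/2)\le4\kappa/N\le4\delta_n$. For independent centered variables and $1\le s\le2$, we have $E|\sum\chi_i|^s\le2\sum E|\chi_i|^s$ (von Bahr and Esseen, 1965). With $s=r/2$, this gives $P(\sum V_i^2>2N\kappa)\le M\delta_n$. Outside these two events,
$$\rho\le\rho_0:=\sqrt{8\kappa/N}\le3\delta_n .$$

It remains to compare $\widehat Z_n$ with $Z_n^0$ there. If $Z_n^0=0$, then $\widehat Z_n=0$. If $Z_n^0\ne0$ and $\widehat s=0$, then (C.2) forces $|Z_n^0|\ge1/\rho_0$, an event of probability at most $M\delta_n$.

In the remaining case the two statistics have the same sign, and (C.2) gives $|1/\widehat Z_n-1/Z_n^0|\le\rho_0$. The events $\{\widehat Z_n\le z\}$ and $\{Z_n^0\le z\}$ can then differ only if $z\neq0$, $Z_n^0$ has the sign of $z$, and $|1/Z_n^0-1/z|\le\rho_0$. This confines $Z_n^0$ to an interval of normal probability at most $2\rho_0\sup_yy^2\Phi'(y)\le\rho_0$. Part (a) follows.

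(b) By (C.1), Lyapunov's theorem applies to $\sum\xi_i$. The two moment inequalities used in (a) give $\sum V_i/N\to_p1$ and $\|\xi\|^2/(nE\xi_1^2)\to_p1$. Also $\rho=O_p(N^{-1/2})$. With (C.2), this proves the first two claims.

For the third, on $\{\sum V_i\ge N/2\}$ we have
$$\big|E(\widehat m(x)|X_1,\dots,X_n)-m_h\big|\le\frac2N\Big|\sum V_i(m(X_i)-m_h)\Big|.$$
The summands are centered, so the right side has mean at most $4\omega(h)\sqrt{\kappa/N}$. On the complementary event, which has probability $O(1/N)$, the left side is bounded. ∎

### Proof of Theorem 1

Lemma A.1 gives (i)⇒(iv), and (iv)⇒(i) holds because $\kappa\le\kappa_r$. Proposition C.1 shows that (iv) implies (ii), (iii) and (5). Together with $|m_h-m(x)|\le\omega(h)$, it also gives both changes of centering.

Suppose (i) fails. Take $g_j$ with $\bar g_j\to0$ and $\kappa(g_j)\to\infty$. Given increasing sample sizes $n_j$ with $n_jF(g_j)\to\infty$, we obtain an admissible sequence by using $g_j$ at $n_j$ and any fixed admissible sequence elsewhere.

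First choose $n_j=\lceil\kappa(g_j)^{1/2}/F(g_j)\rceil$, passing to a subsequence so that it increases. Then $N\to\infty$ and $N/\kappa(g_j)\to0$. The quantity $E|\widehat m(x)-m_h|$ is bounded, because the estimator is either zero or a weighted average of responses with bounded conditional absolute means. Hence $Z_{n_j}\to_p0$ and (ii) fails. This argument does not use Assumption 1(b).

Next hold $g_j$ fixed and let $n\to\infty$. The classical central limit theorem gives
$$\sqrt{nF(g_j)}\,(\widehat m(x)-m_{g_j})\to_dN(0,v_j),$$
where $v_j=E\xi_1^2/F(g_j)\to\infty$ by (C.1). Choose increasing $n_j\ge j/F(g_j)$ so large that the Kolmogorov distance from this limit is below $1/j$. The resulting sequence is not tight, so (iii) fails. ∎

### Proof of Theorem 2

(a) Since $F$ is continuous from above, (4) extends to $g\ge0$. Taking $g=(\iota-t)\circ h$ gives the hypothesis of Lemma A.2(a).

(b) Sufficiency follows from (a). Suppose (i) holds. By Lemma A.1, $\kappa_r$ is bounded near zero for some $r>2$. Put $\gamma_1=ra$ and $\tau=(E_\mu T^a)^{1/a}$. Since $k$ has exact order $a$, the Paley–Zygmund and Markov inequalities give, uniformly in small $h$,
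$$S(c\tau)\ge c,\qquad S(t)\le M(\tau/t)^{\gamma_1}.$$

Fix $\gamma\in(2a,\gamma_1)$ and suppose $S(t)\ge\lambda^\gamma$. Then $\lambda t\le M\lambda^{1-\gamma/\gamma_1}\tau$. For $\lambda$ below some $\lambda_0>0$, this gives $S(\lambda t)\ge S(c\tau)\ge c$. For larger $\lambda$, we have $S(\lambda t)\ge S(t)\ge\lambda_0^\gamma$. Thus, for small $h$ and $0<g\le h$,

$$F(g)\ge\lambda^\gamma F(h)\quad\Longrightarrow\quad F((1-\lambda)h+\lambda g)\ge cF(h). \tag{C.3}$$

It remains to treat $F(g)<\lambda^\gamma F(h)$ with $\lambda<1$. Let $h^*\in(g,h]$ be the smallest point at which $F\ge\lambda^{-\gamma}F(g)$. Apply (C.3) with $h$ replaced by $s\in[g,h^*)$, and let $s\uparrow h^*$. Monotonicity of $F$ and (6) give
$$F((1-\lambda)h+\lambda g)\ge cF(h^*-)\ge\frac{c\,\lambda^{-\gamma}F(g)}{\kappa(h^*)}.$$
Since $\kappa(h^*)$ is bounded, (4) follows. ∎

### Proof of Theorem 3

(a) Log-concavity and continuity from above give $S(\lambda t)\ge S(t)^\lambda$, so Lemma A.2(b) applies.

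For sharpness, let all $q$ components equal one Brownian motion on $[0,1]$ with the supremum norm. Take $x=0$ and a common scalar bandwidth $h$. All $T_j$ then equal a single variable $T$, and $K_h=k(1-T)^q$. The classical small ball formula is $F(h)\sim(4/\pi)\exp(-\pi^2/(8h^2))$. With $\tau=4h^2/\pi^2$, it gives

$$\mu(T\ge s\tau)\to e^{-s},\qquad \mu(T\ge s\tau)\le2e^{-s}\ \text{ for all $s\ge0$ and small $h$}. \tag{C.4}$$

Hence $K_h/\tau^{aq}$ converges, with all moments, to a positive multiple of $\mathcal E^{aq}$. So $\kappa_r(h)$ tends to the constant in (7).

(b) Sufficiency follows from Example 1 and Theorems 1 and 2(a). For necessity, use the same Brownian regressor. Statement (ii) implies $\kappa(h)\le\Lambda$ for small $h$, by the part of Theorem 1 that does not use Assumption 1(b).

The Paley–Zygmund inequality gives $\mu(K_h>E_\mu K_h/2)\ge1/(4\Lambda)$. Fix $s$ with $2e^{-s}<1/(4\Lambda)$. By (C.4) and Markov's inequality, for small $h$,
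$$2k(1-s\tau)^q\ge E_\mu K_h\ge\tfrac12e^{-2s}k(1-2s\tau)^q.$$
Thus $k(1-2t)\le Mk(1-t)$ for small $t$. Since $k$ is continuous and positive on $[0,1)$, this extends to all $t\le1/2$ with a larger $M$. Iteration gives Assumption 1(b) with $a=\log_2M$ and $c_k=1/M$. ∎

### Proof of Theorem 4

Inequality (8) follows from Lemma A.3 and Markov's inequality.

Take $r=\min\{3,2+\zeta\}$ and apply (8) at $2h$. This gives $P(\kappa_r(U\circ h)>\Lambda)\le2^qM\Lambda^{-\epsilon}$. Every deterministic sequence $t_n\circ h$ with $t_n\in[1,2]^q$ is admissible. The normal limits in Proposition C.1 therefore hold uniformly over the $t\in[1,2]^q$ with $\kappa_r(t\circ h)\le\Lambda$.

Condition on $U$, let $n\to\infty$, and then let $\Lambda\to\infty$. This gives both limits. The rate follows because $\kappa(U\circ h)=O_p(1)$. ∎

### Proof of Theorem 5

We use Bernstein's blocking method, as in Masry (2005), with a truncation because the $V_i$ need not be uniformly bounded. Write $p=F(h)$ and $L=\log N$.

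*Step 1: covariances.* Let $\chi_i=\chi(X_i,Y_i)$ vanish off the cube, with $E|\chi_i|^r\le Mp$. Hölder's inequality and (9) bound $|\operatorname{cov}(\chi_0,\chi_l)|$ by $Mp^{2/r}p^{(1+\eta)(1-2/r)}$. The inequality of Davydov (1968) bounds it by $Mp^{2/r}\alpha(l)^{1-2/r}$. Hence
$$|\operatorname{cov}(\chi_0,\chi_l)|\le Mp\min\{p^\eta,\alpha(l)/p\}^{1-2/r}.$$
The minimum tends to zero and is at most $\alpha(l)^{\eta/(1+\eta)}$. The condition on $\theta$ permits dominated convergence in $l$. So, uniformly over finite index sets $J$,

$$\operatorname{var}\sum_{i\in J}\chi_i=|J|\big(\operatorname{var}\chi_0+o(p)\big). \tag{C.5}$$

Let $\xi_i'=\xi_i1\{|\xi_i|\le L\}$. By (C.1), $E(\xi_i-\xi_i')^2\le MpL^{2-r}=o(p)$, and so $\operatorname{var}\xi_0'=E\xi_0^2+o(p)$. Applying (C.5) to $V_i$, to $(\xi_i')^2/L$ and to $\xi_i-\xi_i'$ gives
$$\frac{\sum V_i}{N}\to_p1,\qquad \frac{\|\xi\|^2}{nE\xi_0^2}\to_p1,\qquad \sum\xi_i=\sum(\xi_i'-E\xi_i')+o_p(\sqrt N).$$
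Also $\rho=O_p(N^{-1/2})$. By (C.2), it suffices to prove the central limit theorem for the truncated sum.

*Step 2: blocks.* Put $B=\max\{N^{1/2},p^{-\eta}\}$. Then $B^{2+1/\eta}\ge n$ and $B=o(n)$. Divide the sample into alternating blocks of lengths $b=\lfloor B/L^3\rfloor$ and $b'=\lfloor b/L\rfloor$. The short blocks and the final remainder contain $o(n)$ indices, so by (C.5) they contribute $o_p(\sqrt N)$.

By Volkonskii and Rozanov (1959), replacing the long blocks by independent copies changes the characteristic function of their sum by at most
$$16(n/b)\alpha(b')\le MB^{1+1/\eta-\theta}L^{3+4\theta}\to0.$$
By (C.5), the variances of the copies sum to $nE\xi_0^2(1+o(1))$, which is comparable to $N$.

*Step 3: Lindeberg's condition.* Let $W$ be one centered long-block sum and fix $\epsilon>0$. We need $E[W^2;|W|>\epsilon\sqrt N]=o(bp)$.

If $B=N^{1/2}$, then $|W|\le2Lb\le2\sqrt N/L^2$, so the expectation vanishes for large $n$.

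If $B=p^{-\eta}$, let $\nu$ count the observations of the block that fall in the cube. Then $|W|\le L(\nu+bp)\le L(\nu+1)$. For large $n$, the event $|W|>\epsilon\sqrt N$ forces $\nu\ge2$. By (9),
$$E[W^2;|W|>\epsilon\sqrt N]\le5L^2E[\nu(\nu-1)]\le ML^2b^2p^{1+\eta}\le Mbp/L .$$
This proves Lindeberg's condition. ∎
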